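# Exact adaptive error exponents for an open set of quantum channel pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salek, Hayashi and Winter determined the Chernoff and Hoeffding exponents for adaptive discrimination of two classical-quantum channels. We extend the finite-dimensional case of their theorem to a class of channels with quantum inputs, in which adaptivity can help. We obtain four results. (1) A convex optimization problem for one channel use gives the exact adaptive exponents whenever the outputs are sufficiently noncommuting, in a quantitative sense, at the optimal Rényi order. For each fixed interior rate, this covers a full neighbourhood of every pair of replacer channels with faithful noncommuting outputs. For classical-quantum channels the formula reduces to the known one. (2) For every pair of channels, the same problem gives the amortized Petz Rényi divergence of each order in $(0,1)$. When it is finite, our Chernoff formula becomes exact once enough copies of a faithful noncommuting state pair are appended to the outputs. (3) In almost every direction from the replacer pairs in (1), and close enough to them, adaptive strategies have a strictly larger Chernoff exponent than all parallel strategies. (4) For a family of channels with a common non-projective measurement, we give both Chernoff exponents in closed form. This family also shows that the formula can fail when the outputs commute.

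## I. Introduction

An unknown quantum channel can be probed many times in parallel, or sequentially, with each input prepared from earlier outputs. Sequential, or adaptive, strategies are harder to implement, so one wants to know how much they gain. In binary hypothesis testing, the gain is measured by the rates at which the two error probabilities decay. The Chernoff exponent treats the errors symmetrically. The Hoeffding exponent is the best rate for one error at a prescribed rate for the other.

For two states, both exponents are transforms of the Petz Rényi divergence of order $0<\alpha<1$. This is due to Audenaert *et al.* [2] and Nussbaum and Szkoła [3] in the symmetric case, and to Hayashi and Nagaoka [4] in the asymmetric case. Hayashi [5] showed that adaptivity changes neither exponent for classical channels. Wilde *et al.* [6] introduced amortized channel divergences and obtained bounds for classical-quantum (cq-) channels. Salek, Hayashi and Winter [1, Theorem 2] then settled the cq case: both exponents are attained by repeating one input letter.

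For general channels, the Stein regime is well understood. Adaptivity does not improve the Stein exponent [7, 8], amortization equals regularization for sandwiched divergences of order above one [9], and the strong converse holds [10].

Much less is known in the Chernoff and Hoeffding regimes. Building on Harrow *et al.* [11], Ref. [1] showed that adaptivity can improve these exponents, using channels that are perfectly distinguishable or nearly so. Following Duan, Feng and Ying [12] and Yu and Zhou [13], Vence-Nogueira [14] determined when the adaptive Chernoff exponent is finite. Exact finite values are known for channels that reduce to states [6, 15] and for certain idempotent channels [16]. Like the cq-channels, these families have empty interior, and adaptivity does not help in them.

In this paper we determine the adaptive exponents on a set with nonempty interior, within which adaptivity does help. All systems are finite-dimensional. (i) We define a single-use quantity $\xi_\alpha$ and prove that it gives the exact exponents under a noncommutativity condition, as well as for cq-channels (Theorem 4 and Corollary 5). (ii) We show that every pair with finite $\xi_\alpha$ satisfies the Chernoff formula after enough noncommuting side information is appended. As a consequence, $\xi_\alpha/(1-\alpha)$ is the amortized Petz divergence of every pair (Corollaries 6 and 7). (iii) We prove a generic separation from parallel strategies near faithful noncommuting replacer channels (Theorem 9). (iv) We show that a separation occurs even when both channels start with the same POVM, a case that the argument of [1] for a common projective measurement does not reach (Example 11). We do not solve the problem for all pairs, and we do not treat the infinite alphabets and dimensions allowed in [1].

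The main new ingredient is the protocol that attains $\xi_\alpha$. The optimal "input" in the dual formula for $\xi_\alpha$ has trace one but need not be positive, or even Hermitian. Such operators occur in [12, 14] as cross terms between two pure probes, one for each hypothesis. Channels of full Choi rank can never produce two distinct pure probes. We show that noncommuting mixed outputs can play the same role, at no cost in the exponent. The construction amplifies a non-real weak value, in the sense of [19].

Several other tools are borrowed. Expanding the identity or a positive operator in products of Kraus operators goes back to [1, 12, 13]. Proving data processing by interpolation goes back to Uhlmann [17]; see [18] for a recent systematic treatment of state divergences. We also use the universal state of [20] and the inequalities of [2, 3].

Section II states the main results. Section III proves the separation, and Section IV treats channels with a common measurement. Section V concludes. The results of Section II are proved in the Appendices.

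## II. Adaptive discrimination of quantum channels

### A. Formulation

Logarithms are natural, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the Schatten norm. A state is faithful if it is positive definite. Inequalities between maps refer to the completely positive order. The replacer channel is $\mathcal R_\rho(Y)=\rho\operatorname{Tr}Y$, and $\Lambda\otimes\rho$ denotes the channel $Y\mapsto\Lambda(Y)\otimes\rho$.

Let $\mathcal M,\mathcal N:A\to B$ be the null and alternative hypotheses. An adaptive strategy (class $\mathbb A$) uses the unknown channel $n$ times. Between uses it applies arbitrary channels to the output and a quantum memory, and it ends with a binary measurement. A parallel strategy (class $\mathbb P$) applies all uses to one state on $RA^n$. Let $\alpha_n,\beta_n$ be the errors of type I and II. As in [1], for $\mathbb S\in\{\mathbb A,\mathbb P\}$ put

$$C^{\mathbb S}(a,b)=\sup\ \liminf_{n\to\infty}-\frac1n\log\big(e^{an}\alpha_n+e^{bn}\beta_n\big),$$

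$$B_e^{\mathbb S}(r)=\sup\Big\{\liminf_{n\to\infty}-\frac1n\log\alpha_n\ :\ \liminf_{n\to\infty}-\frac1n\log\beta_n\ge r\Big\}.$$

The suprema are over sequences of strategies in $\mathbb S$. The Chernoff exponent is $C^{\mathbb S}(\mathcal M,\mathcal N)=C^{\mathbb S}(0,0)$.

Part of the input may be classical. We say that the pair has *branches* $(\mathcal M_x,\mathcal N_x)$, with $x$ in a finite set, if $\mathcal M(Y)=\sum_x\mathcal M_x(\langle x|Y|x\rangle)$ and likewise for $\mathcal N$. Every pair has this form with one branch. A cq pair is one whose branches are replacers.

### B. Two auxiliary quantities

For positive semidefinite $\rho,\sigma$ and $0\le\alpha\le1$, define

$$\|X\|_{(\alpha)}^2=\operatorname{Tr}\rho^\alpha X\sigma^{1-\alpha}X^\dagger,\qquad Q_\alpha(\rho,\sigma)=\|I\|_{(\alpha)}^2,$$

with $\rho^0=\sigma^0=I$. For $0<\alpha<1$, the Petz divergence is $D_\alpha=(\alpha-1)^{-1}\log Q_\alpha$.

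Fix linearly independent Kraus operators $(E_i)$ for $\mathcal M$ and $(F_j)$ for $\mathcal N$. For a complex matrix $\gamma=(\gamma_{ij})$, put $Z_j=\sum_i\gamma_{ij}E_i^\dagger$ and $Y_i=\sum_j\gamma_{ij}F_j$, and define two norms by

$$|\gamma|_0^2=\Big\|\sum_jZ_jZ_j^\dagger\Big\|,\qquad|\gamma|_1^2=\Big\|\sum_iY_i^\dagger Y_i\Big\|.$$

For $0<\alpha<1$, their complex interpolation norm is

$$|\gamma|_\alpha=\inf\ \max_{k=0,1}\ \sup_{t\in\mathbb R}|\gamma(k+it)|_k .$$

The infimum is over bounded continuous matrix functions on the strip $0\le\operatorname{Re}z\le1$ that are analytic inside and satisfy $\gamma(\alpha)=\gamma$. Our first quantity is

$$\xi_\alpha(\mathcal M,\mathcal N)=2\log\min\Big\{|\gamma|_\alpha:\ \sum_{ij}\gamma_{ij}E_i^\dagger F_j=I\Big\}.\tag{1}$$

This convex problem involves neither a reference system nor a regularization. Its value is finite exactly when $I\in\operatorname{span}\{E_i^\dagger F_j\}$, which holds, for example, for channels of full Choi rank. Unitary changes of the Kraus lists do not affect it.

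To state the dual problem, define

$$G(\omega)_{ij}=\operatorname{Tr}\omega E_i^\dagger F_j,\qquad G^{\mathcal M}(\tau)_{ii'}=\operatorname{Tr}\tau E_i^\dagger E_{i'},\qquad G^{\mathcal N}(\tau)_{jj'}=\operatorname{Tr}\tau F_j^\dagger F_{j'}.$$

With infima over faithful states $\tau$ on $A$, put

$$|G|_0^*=\inf_\tau\|G^{\mathcal M}(\tau)^{-1/2}G\|_2,\qquad|G|_1^*=\inf_\tau\|G\,G^{\mathcal N}(\tau)^{-1/2}\|_2,$$

and let $|\cdot|_\alpha^*$ be their interpolation norm. Appendix A proves the following.

**Lemma 1.** *If $\xi_\alpha$ is finite, it is nonnegative and continuous on $[0,1]$. For $0<\alpha<1$:*

*(i) With $\omega$ ranging over all operators on $A$,*

$$e^{-\xi_\alpha/2}=\min\{|G(\omega)|_\alpha^*:\ \operatorname{Tr}\omega=1\}.\tag{2}$$

*(ii) $\xi_\alpha$ is additive under tensor products of pairs, and tensor products of minimizers in (2) are minimizers.*

*(iii) For two states or the corresponding replacers, $\xi_\alpha=-\log Q_\alpha(\rho,\sigma)$. For a pair with branches, $\xi_\alpha=\max_x\xi_\alpha(\mathcal M_x,\mathcal N_x)$.*

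The second quantity measures noncommutativity. Let $0<\alpha<1$, and let $\rho,\sigma$ be states with $Q=Q_\alpha(\rho,\sigma)>0$. Define $\kappa_\alpha(\rho,\sigma)$ as the supremum of all $\kappa\ge0$ such that, for every large $m$, some operator $S$ on $m$ copies satisfies

$$\|S\|^2\le e^{-\kappa m},\qquad\|I-S\|_{(\alpha)}^2\le e^{-\kappa m}Q^m,\qquad\|S^\dagger\|_{(\alpha)}^2\le e^{-\kappa m}Q^m.\tag{3}$$

The seminorms here refer to $(\rho^{\otimes m},\sigma^{\otimes m})$. We only need the following lower bounds, proved in Appendix C.

**Lemma 2.** *We have*

$$\kappa_\alpha(\rho,\sigma)\ge\frac{\|[\rho^\alpha,\sigma^{1-\alpha}]\|_1^2}{2100\,Q_\alpha(\rho,\sigma)},\qquad\kappa_\alpha(\rho^{\otimes k},\sigma^{\otimes k})\ge k\,\kappa_\alpha(\rho,\sigma).$$

*For pure states, $\kappa_\alpha(\rho,\sigma)\ge-\log\operatorname{Tr}\rho\sigma$.*

### C. Main results

**Definition 3.** A pair with finite $\xi_\alpha$ satisfies the *noncommutativity condition* at $\alpha\in(0,1)$ if there are a factorization $B=B'B''$, channels $\Lambda,\Lambda':A\to B'$, non-orthogonal states $\rho,\sigma$ on $B''$, a number $\varepsilon\ge0$ and a minimizer $\omega$ in (2) such that

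$$\mathcal M\le e^\varepsilon\Lambda\otimes\rho,\qquad\mathcal N\le e^\varepsilon\Lambda'\otimes\sigma,\tag{4}$$

$$\kappa_\alpha(\rho,\sigma)>2\varepsilon+4\log\|\omega\|_1+2\big[\xi_\alpha(\mathcal M,\mathcal N)+\log Q_\alpha(\rho,\sigma)\big].\tag{5}$$

An order $\alpha\in(0,1)$ is *admissible* for a pair if some branch maximizing $\xi_\alpha$ either satisfies this condition or consists of two replacers.

**Theorem 4 (Generalized Chernoff and Hoeffding exponents).** *Let $\xi_\alpha=\xi_\alpha(\mathcal M,\mathcal N)$ be finite, let $a,b$ be real, and let $r>\xi_0$. Each of the formulas*

$$C^{\mathbb A}(a,b)=\max_{0\le\alpha\le1}\big[\xi_\alpha-\alpha a-(1-\alpha)b\big],\tag{6}$$

$$B_e^{\mathbb A}(r)=\max_{0<\alpha\le1}\frac{\xi_\alpha-(1-\alpha)r}{\alpha}\tag{7}$$

*holds if its maximum is attained in the closure of the set of admissible orders. Without this assumption, both hold with "$\le$".*

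For a cq pair, every order is admissible and $\xi_\alpha=(1-\alpha)\max_xD_\alpha(\rho_x\|\sigma_x)$. In that case (6) and (7) are the formulas of [1, Theorem 2]. The next two corollaries give hypotheses that can be checked without solving (2).

**Corollary 5 (Weak dependence on the quantum input).**

*(i) An order $\alpha\in(0,1)$ is admissible if, for every branch, there are non-orthogonal states $\rho_x,\sigma_x$ and $\varepsilon_x\ge0$ with*

$$e^{-\varepsilon_x}\mathcal R_{\rho_x}\le\mathcal M_x\le e^{\varepsilon_x}\mathcal R_{\rho_x},\qquad e^{-\varepsilon_x}\mathcal R_{\sigma_x}\le\mathcal N_x\le e^{\varepsilon_x}\mathcal R_{\sigma_x},\tag{8}$$

*and $\varepsilon_x\le10^{-4}\,\|[\rho_x^\alpha,\sigma_x^{1-\alpha}]\|_1^2/Q_\alpha(\rho_x,\sigma_x)$.*

*(ii) Let $\rho,\sigma$ be faithful and noncommuting. Fix $a,b,r$ with $-D(\rho\|\sigma)<a-b<D(\sigma\|\rho)$ and $0<r<D(\rho\|\sigma)$, where $D$ is the relative entropy. Then (6) and (7) hold on a neighbourhood of $(\mathcal R_\rho,\mathcal R_\sigma)$ in the set of all pairs of channels $A\to B$.*

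**Corollary 6 (Side information).** *Let $\mathcal M,\mathcal N$ be any channels with finite $\xi_\alpha$, and let $\rho,\sigma$ be faithful and noncommuting. For all sufficiently large $k$,*

$$C^{\mathbb A}(\mathcal M\otimes\rho^{\otimes k},\mathcal N\otimes\sigma^{\otimes k})=\max_{0\le\alpha\le1}\big[\xi_\alpha(\mathcal M,\mathcal N)-k\log Q_\alpha(\rho,\sigma)\big].$$

*If instead $\rho,\sigma$ are distinct non-orthogonal pure states, then for all large $k$ every order is admissible for the enlarged pair.*

**Corollary 7 (Amortized Petz divergence).** *For all channels $\mathcal M,\mathcal N$ and all $0<\alpha<1$,*

$$\sup_{\rho_{RA},\sigma_{RA}}\big[D_\alpha(\mathcal M(\rho_{RA})\|\mathcal N(\sigma_{RA}))-D_\alpha(\rho_{RA}\|\sigma_{RA})\big]=\frac{\xi_\alpha(\mathcal M,\mathcal N)}{1-\alpha}.$$

*The supremum is over all references $R$ and all non-orthogonal pairs of states.*

These four statements are proved in Appendix E, from the converse in Appendix B and the protocol in Appendix D.

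## III. Separation between adaptive and parallel strategies

### A. A bound for parallel strategies

A parallel strategy cannot attain (6) if a small rotation of the input of one channel lowers (6) to first order. This follows from the next bound.

**Proposition 8.** *Let $h$ be Hermitian with $\|h\|\le1$. Put $\mathcal N_t(Y)=\mathcal N(e^{ith}Ye^{-ith})$ and $c(t)=\max_\alpha\xi_\alpha(\mathcal M,\mathcal N_t)$. For every real $R<C^{\mathbb P}(\mathcal M,\mathcal N)$,*

$$\int_{\mathbb R}\frac{(R-c(t))_+}{t^2}\,dt\le4\pi .$$

*In particular, if $c$ is finite near $0$ and has a negative right derivative there, then $C^{\mathbb P}(\mathcal M,\mathcal N)<c(0)$.*

*Proof.* Take parallel strategies with exponent at least $R$ and with pure inputs $\psi_n$. Their outputs are unchanged if we replace $\mathcal N$ by $\mathcal N_t$ and, under that hypothesis only, replace the input by $(e^{-ith})^{\otimes n}\psi_n$. Put $\chi_n(t)=\langle\psi_n|(e^{-ith})^{\otimes n}|\psi_n\rangle$. Proposition 13 in Appendix B allows such hypothesis-dependent inputs, and gives

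$$\liminf_n-\tfrac1n\log|\chi_n(t)|^2\ge(R-c(t))_+.\tag{9}$$

We can write $\chi_n(t)=\mathbb E\,e^{-itZ}$ for a real random variable with $|Z|\le n$. Hence $e^{inz}\chi_n(z)$ is analytic and bounded by one in the upper half-plane, and its value at $z=iy$ is at least $e^{-2ny}$. The Poisson inequality gives

$$-2ny\le\frac y\pi\int_{\mathbb R}\frac{\log|\chi_n(t)|}{t^2+y^2}\,dt .$$

Letting $y\downarrow0$ yields $\int-t^{-2}\log|\chi_n(t)|^2\,dt\le4\pi n$. Fatou's lemma and (9) prove the bound.

If $C^{\mathbb P}\ge c(0)$, the bound extends to $R=c(0)$ by monotone convergence. A negative right derivative makes that integral diverge. ∎

### B. Generic separation near replacer channels

**Theorem 9.** *Let $\dim A\ge2$, and let $\rho,\sigma$ be faithful and noncommuting. For Lebesgue-almost every pair of channels $\mathcal M,\mathcal N:A\to B$, the channels*

$$\mathcal M_\varepsilon=(1-\varepsilon)\mathcal R_\rho+\varepsilon\mathcal M,\qquad\mathcal N_\varepsilon=(1-\varepsilon)\mathcal R_\sigma+\varepsilon\mathcal N$$

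*satisfy, for all sufficiently small $\varepsilon>0$,*

$$C^{\mathbb P}(\mathcal M_\varepsilon,\mathcal N_\varepsilon)<C^{\mathbb A}(\mathcal M_\varepsilon,\mathcal N_\varepsilon)=\max_\alpha\xi_\alpha(\mathcal M_\varepsilon,\mathcal N_\varepsilon).$$

*Proof.* The equality is Corollary 5(ii). Put $q=\min_\alpha e^{-\xi_\alpha}$. By Corollary 7 and Lieb's theorem that $Q_\alpha$ is jointly concave [23], $q$ is an infimum of concave functions of the channel pair, so it is concave. The pair $\mathcal R=(\mathcal R_\rho,\mathcal R_\sigma)$ is an interior point of its domain. Therefore

$$f_\varepsilon(X)=\frac{q(\mathcal R+\varepsilon X)-q(\mathcal R)}{\varepsilon}$$

converges, as $\varepsilon\downarrow0$, to a superadditive function $f(X)$. Here $X=(X_1,X_2)$ is a pair of Hermiticity-preserving maps with traceless outputs. We first compute $f$.

For the states $\rho,\sigma$, the minimum $q_0=\min_\alpha Q_\alpha$ is attained at a unique order. So $q_0$ is differentiable at $(\rho,\sigma)$. Write its derivative along a traceless Hermitian pair $\beta=(\beta_1,\beta_2)$ as

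$$\ell(\beta)=\operatorname{Tr}Z_1\beta_1+\operatorname{Tr}Z_2\beta_2,$$

with $Z_1,Z_2$ Hermitian. Concavity and $q_0(\sigma,\sigma)=1>q_0(\rho,\sigma)$ imply $\operatorname{Tr}Z_1(\sigma-\rho)>0$. Thus $Z_1$ is not a multiple of $I$, and by symmetry neither is $Z_2$. We claim that

$$f(X)=\lambda_{\min}(H(X)),\qquad H(X)=X_1^\dagger(Z_1)+X_2^\dagger(Z_2).\tag{10}$$

For Hermitian $K$, let $X_{K,\beta}$ be the direction $Y\mapsto\operatorname{Tr}[KY]\,\beta$. The pair $\mathcal R+\varepsilon X_{K,\beta}$ is cq in an eigenbasis of $K$, so Lemma 1(iii) gives $f(X_{K,\beta})=\lambda_{\min}(\ell(\beta)K)$. If $\ell(\beta)=0$, then $f(\pm X_{K,\beta})=0$, and superadditivity shows that adding $X_{K,\beta}$ never changes $f$. The directions $X_{K,\beta}$ span all directions. Fix $\beta^0$ with $\ell(\beta^0)=1$. Every $X$ differs from $X_{H(X),\beta^0}$ by a sum of directions with $\ell(\beta)=0$. This proves (10).

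Now take $X=(\mathcal M,\mathcal N)-\mathcal R$. Up to a multiple of $I$, we have $H(X)=H_1+H_2$, where $H_1=\mathcal M^\dagger(Z_1)$ and $H_2=\mathcal N^\dagger(Z_2)$. Since neither $Z_1$ nor $Z_2$ is scalar, the map $(\mathcal M,\mathcal N)\mapsto(H_1,H_2)$ sends the affine hull of the channel pairs onto all Hermitian pairs. So, for almost every pair, the lowest eigenvalue of $H_1+H_2$ is simple, and its eigenvector $v$ is not an eigenvector of $H_2$.

For such a pair, choose a Hermitian $h$ with $\|h\|\le1$ and $\langle v|i[H_2,h]|v\rangle>0$. Let $X_t=(\mathcal M,\mathcal N_t)-\mathcal R$, and let $\dot X$ be its derivative at $t=0$. By (10), $f(X+s\dot X)>f(X)$ for some $s>0$. The same strict inequality holds for $f_\varepsilon$ when $\varepsilon$ is small. By concavity, $f_\varepsilon$ then has a positive directional derivative at $X$ along $\dot X$.

Since $q$ is locally Lipschitz at interior points, $t\mapsto q(\mathcal R+\varepsilon X_t)$ has a positive right derivative at $0$. The pair $\mathcal R+\varepsilon X_t$ is $(\mathcal M_\varepsilon,\mathcal N_\varepsilon)$ with the second input rotated. Proposition 8 gives the strict inequality. ∎

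## IV. Channels with a common measurement

Let $\{M_y\}$ be a POVM whose elements have rank one and are linearly independent. Consider

$$\mathcal M(Y)=\sum_y\operatorname{Tr}[M_yY]\,|y\rangle\langle y|\otimes\rho_y,\qquad\mathcal N(Y)=\sum_y\operatorname{Tr}[M_yY]\,|y\rangle\langle y|\otimes\sigma_y .$$

Write $Q_y=Q_\alpha(\rho_y,\sigma_y)$ for $0<\alpha<1$, and assume that all $Q_y>0$. When the POVM is projective, this is a cq pair.

**Proposition 10.** *For these channels,*

$$\xi_\alpha=\log\lambda_{\max}\Big(\sum_y\frac{M_y}{Q_y}\Big),\qquad C^{\mathbb P}=\sup_{0<\alpha<1}\Big[-\log\lambda_{\min}\Big(\sum_yQ_yM_y\Big)\Big].$$

*If all $(\rho_y,\sigma_y)$ are sufficiently close to a fixed faithful noncommuting pair, then $C^{\mathbb A}=\sup_\alpha\xi_\alpha$. If $[\rho_y,\sigma_y]=0$ for every $y$, then $C^{\mathbb A}=C^{\mathbb P}$.*

*Proof.* Write $M_y=|e_y\rangle\langle e_y|$. As Kraus operators of $\mathcal M$, take $(|y\rangle\otimes|v_{y,i}\rangle)\langle e_y|$, where $\rho_y=\sum_i|v_{y,i}\rangle\langle v_{y,i}|$ with nonzero orthogonal vectors. Do the same for $\mathcal N$. Put $\lambda=\lambda_{\max}(\sum_yM_y/Q_y)$.

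If each $\gamma_y$ is feasible in (1) for $(\rho_y,\sigma_y)$, then $\bigoplus_y\gamma_y$ is feasible for the channels. Moreover, $|\bigoplus_y\gamma_y|_k^2=\|\sum_y|\gamma_y|_k^2M_y\|$ for $k=0,1$. Direct sums of nearly optimal analytic functions therefore give $e^{\xi_\alpha}\le\lambda$.

Conversely, let $\tau$ be an eigenstate for $\lambda$, and put $\tau_y=\operatorname{Tr}\tau M_y$. By linear independence, there is an $\omega$ with

$$\omega_y:=\operatorname{Tr}\omega M_y=\frac{\tau_y}{\lambda Q_y}.\tag{11}$$

It has trace one, and $G(\omega)=\bigoplus_y\omega_yG_y$, where $G_y$ belongs to the state pair and has $(|G_y|^*_\alpha)^2=Q_y$. Use faithful approximations of $\tau$ in both endpoint norms. This gives

$$(|G(\omega)|_\alpha^*)^2\le\sum_{y:\,\tau_y>0}\frac{\omega_y^2Q_y}{\tau_y}=\frac1\lambda .$$

Hence $e^{\xi_\alpha}=\lambda$, and $\omega$ is a minimizer.

In a parallel strategy, the state of the reference given $y^n$ is the same under both hypotheses, so it can be discarded. The law of $y^n$ can be generated sequentially, by feeding in the state of $A_k$ conditioned on $y_1,\dots,y_{k-1}$, as in [5, 22]. This strategy uses only classical feed-forward and no quantum memory at the input. By [1, Sec. V B], the Chernoff exponent of that class is $\sup_{\alpha,\tau}[-\log Q_\alpha(\mathcal M(\tau),\mathcal N(\tau))]$, and product inputs attain it. This is the stated formula for $C^{\mathbb P}$.

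If each $\rho_y$ commutes with $\sigma_y$, the outputs form a classical transcript. Given the transcript, the memory of any adaptive strategy is in the same state under both hypotheses. The same reduction then gives $C^{\mathbb A}=C^{\mathbb P}$.

Finally, let all $(\rho_y,\sigma_y)$ tend to a faithful noncommuting pair $(\rho,\sigma)$. Then (4) holds with $\varepsilon\to0$, taking $\Lambda=\Lambda'$ to be the measurement channel. By (11), we can choose $\omega$ with $\|\omega-\tau\|_1\to0$. So the right side of (5) tends to zero uniformly in $\alpha$. The maximizing orders stay in a compact subset of $(0,1)$, where $\kappa_\alpha(\rho,\sigma)$ is bounded away from zero by Lemma 2. Theorem 4 applies. ∎

**Example 11.** Take the qubit trine $M_y=\frac23|t_y\rangle\langle t_y|$, $y=0,1,2$, with $|t_0\rangle=|0\rangle$. Let the outputs be pure, with squared overlaps

$$(Q_0,Q_1,Q_2)=\Big(\frac1{24},\frac1{12},\frac1{12}\Big).$$

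Up to isometries controlled by $y$, the outputs contain a fixed pure pair of squared overlap $1/12$ as a tensor factor. For this factor, (4) holds with $\varepsilon=0$, and $\kappa_\alpha\ge\log12$.

We have $\xi_\alpha=\log20$, and (11) is solved by the non-positive operator $\omega=\operatorname{diag}(6/5,-1/5)$. The right side of (5) equals

$$4\log\frac75+2\log\frac53=\log\frac{2401}{225}<\log12 .$$

Every order is therefore admissible, and

$$C^{\mathbb A}=\log20,\qquad C^{\mathbb P}=\log18 .$$

Now replace the outputs by the commuting states $\rho_y=\operatorname{diag}(1-Q_y,0,Q_y)$ and $\sigma_y=\operatorname{diag}(0,1-Q_y,Q_y)$. All the $Q_y$, and hence $\xi_\alpha$, are unchanged. However, $C^{\mathbb A}=\log18$. Thus (6) cannot hold without an additional assumption. □

## V. Conclusion

The exact formulas for adaptive discrimination of finite cq-channels extend, through the single-use quantity $\xi_\alpha$, to quantum channels whose outputs are sufficiently noncommuting. For each fixed interior rate, this class has nonempty interior. The optimal protocol feeds the outputs of each block coherently into the next block, and performs as if it had used a non-positive input operator.

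We have not optimized the constant in Corollary 5. The main open problem is the intermediate regime, where the outputs do not commute but (5) fails. Example 11 shows that the answer for all pairs cannot depend on the amortized Petz divergences alone.

## Appendix A: Interpolation and proof of Lemma 1

We use three elementary properties of $\|\cdot\|_{(\alpha)}$. It is multiplicative under tensor products. It is nondecreasing in $\rho$ and in $\sigma$, because powers in $[0,1]$ are operator monotone. For states, $\|X\|_{(\alpha)}\le\|X\|$ by Hölder's inequality.

We also use two standard facts about complex interpolation in finite dimension [21, Secs. 4.5 and 4.6]. Interpolation commutes isometrically with duality. Interpolating between two norms of a scale reproduces the scale isometrically. If $K^{-1}|\cdot|_0\le|\cdot|_1\le K|\cdot|_0$, the second fact gives

$$|\gamma|_\theta\le K^{|\theta-\theta'|}\,|\gamma|_{\theta'}\qquad(0\le\theta,\theta'\le1).\tag{A1}$$

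**Lemma 12.** *For an operator $X$ on $RB$, let $\Phi_\gamma(X)=\sum_{ij}\gamma_{ij}E_i^\dagger XF_j$. For $0\le\theta\le1$,*

$$\|\Phi_\gamma(X)\|_{(\theta)}\le|\gamma|_\theta\,\|X\|_{(\theta)} .$$

*The left seminorm refers to any positive semidefinite pair $(\rho,\sigma)$ on $RA$, and the right one to $(\mathcal M(\rho),\mathcal N(\sigma))$.*

*Proof.* We have $\Phi_\gamma(X)=\sum_jZ_jXF_j=\sum_iE_i^\dagger XY_i$. Hence

$$\Phi_\gamma(X)^\dagger\Phi_\gamma(X)\le|\gamma|_0^2\,\mathcal N^\dagger(X^\dagger X),\qquad\Phi_\gamma(X)\Phi_\gamma(X)^\dagger\le|\gamma|_1^2\,\mathcal M^\dagger(XX^\dagger).$$

This proves the cases $\theta=0,1$. For the other orders, put $\rho'=\mathcal M(\rho)+\delta I$ and $\sigma'=\mathcal N(\sigma)+\delta I$. Take an analytic $\gamma(z)$ with $\gamma(\theta)=\gamma$, and consider

$$z\mapsto\rho^{z/2}\,\Phi_{\gamma(z)}\big(\rho'^{(\theta-z)/2}X\sigma'^{(z-\theta)/2}\big)\,\sigma^{(1-z)/2},$$

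with powers taken on supports. On the line $\operatorname{Re}z=k\in\{0,1\}$, its Hilbert–Schmidt norm is at most $|\gamma(z)|_k\,\|\rho'^{\theta/2}X\sigma'^{(1-\theta)/2}\|_2$. Apply the three-lines theorem, optimize over $\gamma(z)$, and let $\delta\to0$. ∎

Taking $\mathcal M=\mathcal N$ and $\gamma_{ij}=\delta_{ij}$ shows that the adjoint of a channel is a contraction for every $\theta$. Taking $X=I$ and an optimal $\gamma$ gives the chain rule

$$Q_\alpha(\mathcal M(\rho),\mathcal N(\sigma))\ge e^{-\xi_\alpha}Q_\alpha(\rho,\sigma).\tag{A2}$$

*Proof of Lemma 1.* Continuity follows from (A1). Nonnegativity follows from (A2) with equal input states.

(i) Let $\bar\gamma$ be the entrywise conjugate. With maxima over states,

$$|\gamma|_0^2=\max_\tau\|G^{\mathcal M}(\tau)^{1/2}\bar\gamma\|_2^2,\qquad|\gamma|_1^2=\max_\tau\|\bar\gamma\,G^{\mathcal N}(\tau)^{1/2}\|_2^2 .$$

Use the pairing $\langle\gamma,G\rangle=\sum_{ij}\gamma_{ij}G_{ij}$. The squared dual norm of $|\cdot|_0$ at $G$ is $\sup_\gamma[2\operatorname{Re}\langle\gamma,G\rangle-|\gamma|_0^2]$. By the minimax theorem, we may exchange this supremum with the minimum over $\tau$. For faithful $\tau$, the supremum over $\gamma$ equals $\|G^{\mathcal M}(\tau)^{-1/2}G\|_2^2$. Mixing any $\tau$ with a fraction $\eta$ of a faithful state increases that supremum by a factor of at most $(1-\eta)^{-1}$.

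So $|\cdot|_0^*$ is dual to $|\cdot|_0$. The same argument works at the other endpoint, and duality follows at every order. Since $\langle\gamma,G(\omega)\rangle=\operatorname{Tr}\omega\Phi_\gamma(I)$, duality for quotient norms gives

$$e^{\xi_\alpha/2}=\max\{|\operatorname{Tr}\omega|:\ |G(\omega)|^*_\alpha\le1\}$$

when (1) is feasible. This is (2). When (1) is infeasible, some $\omega$ has trace one and $G(\omega)=0$, so (2) holds again.

(ii) All four endpoint norms are submultiplicative on tensor products. For the dual norms, choose product states $\tau$. Tensor products of analytic functions extend this to every order. Then (1) gives subadditivity of $\xi_\alpha$, and (2) gives superadditivity and the claim about minimizers.

(iii) For states, take $E_i=\sqrt{\lambda_i}|u_i\rangle$ and $F_j=\sqrt{\mu_j}|v_j\rangle$ from the spectral decompositions. The dual endpoint norms are weighted Euclidean norms with weights $\lambda_i^{-1}$ and $\mu_j^{-1}$. Their interpolation has weights $\lambda_i^{\alpha-1}\mu_j^{-\alpha}$, so $(|G(1)|_\alpha^*)^2=Q_\alpha(\rho,\sigma)$. A replacer pair is the tensor product of a state pair with two identical channels, and identical channels have $\xi_\alpha=0$.

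For a pair with branches, use Kraus operators $\langle x|\otimes E_i^x$ and $\langle x|\otimes F_j^x$. The endpoint norms of a block-diagonal $\gamma$ are the maxima of those of its blocks. Conversely, passing to one diagonal block preserves feasibility and increases neither endpoint norm. ∎

## Appendix B: The converse

The chain rule (A2) alone does not bound the error at the required rate. We combine the maps $\Phi_\gamma$ for different orders, using each one on its own range of likelihood ratios.

**Proposition 13.** *Let $\xi_\alpha$ be finite, and let $C$ be the right side of (6). For every $\eta>0$ there is $c>0$ with the following property. Every adaptive strategy with $n$ uses, started in a unit vector $\psi$ under $\mathcal M$ and a unit vector $\varphi$ under $\mathcal N$, satisfies*

$$e^{an}\alpha_n+e^{bn}\beta_n\ge c\,|\langle\psi|\varphi\rangle|^2e^{-n(C+\eta)} .$$

*Proof.* After $s$ uses, multiply the two states by $e^{as}$ and $e^{bs}$, respectively. All seminorms in this proof refer to these weighted states.

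Fix integers $L,m\ge1$. Put $\theta_l=l/L$ for $0\le l\le L$, and let $\gamma_l$ be optimal in (1) at $\theta_l$. With $K$ from (A1), set

$$h=\frac mL\log\big(Ke^{|a-b|/2}\big).$$

Consider a block of $m$ consecutive uses. Let $\mathcal T_l$ map operators at its end to operators at its beginning, by applying $\Phi_{\gamma_l}$ for each use and the adjoint of each intermediate channel. Then $\mathcal T_l(I)=I$. Lemma 12 and (A1) give

$$\|\mathcal T_l(X)\|_{(\theta_k)}\le e^{mC/2+h|k-l|}\,\|X\|_{(\theta_k)}.\tag{B1}$$

At any given time, let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be complete eigensystems of the weighted states. Define

$$t_l=e^{hl(l-L)},\qquad f(\lambda,\mu)=\min_{0\le l\le L}t_l\lambda^{\theta_l}\mu^{1-\theta_l},\qquad\|X\|_f^2=\sum_{ij}f(\lambda_i,\mu_j)|\langle u_i|X|v_j\rangle|^2 .$$

Since $t_0=t_L=1$, we have $f(\lambda,\mu)\le\min\{\lambda,\mu\}$. Assign each entry $(i,j)$ to one minimizing index $l$, and let $P_l$ keep only the entries assigned to $l$. Then $\|P_lX\|_f=\sqrt{t_l}\,\|P_lX\|_{(\theta_l)}$.

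For $\lambda\mu>0$, the function $k\mapsto\log(t_k\lambda^{\theta_k}\mu^{1-\theta_k})$ has constant second difference $2h$. At distance $d=|k-l|$ from a minimizer $l$, it therefore exceeds its minimum by at least $hd(d-1)$. Entries with $\lambda\mu=0$ have $f=0$. Hence

$$\|P_lX\|_f\le e^{-hd(d-1)/2}\sqrt{t_k}\,\|X\|_{(\theta_k)} .$$

Combine this with (B1). Since $d-d(d-1)/2\le1$ for every integer $d$, we obtain

$$\|P_l\mathcal T_l(P_kI)\|_f\le e^{mC/2+h}\|P_kI\|_f .$$

Here $P_l$ and the left side refer to the beginning of the block, while $P_k$ and the right side refer to its end. Now $P_lI=\sum_kP_l\mathcal T_l(P_kI)$. The triangle and Cauchy–Schwarz inequalities give

$$\|I\|_{f,\mathrm{beginning}}^2\le(L+1)^2e^{mC+2h}\,\|I\|_{f,\mathrm{end}}^2.\tag{B2}$$

Choose first $L$ and then $m$ so large that $(L+1)^2e^{2h}\le e^{m\eta}$.

We may assume that $m$ divides $n$, since adding fewer than $m$ ignored uses only changes $c$. Initially, $\|I\|_f^2=f(1,1)|\langle\psi|\varphi\rangle|^2$. At the end, the Nussbaum–Szkoła inequality [3] gives

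$$e^{an}\alpha_n+e^{bn}\beta_n\ge\frac12\sum_{ij}\min\{\lambda_i,\mu_j\}|\langle u_i|v_j\rangle|^2\ge\frac12\|I\|_f^2 .$$

Iterating (B2) completes the proof. ∎

## Appendix C: Proof of Lemma 2

The bound for tensor powers follows by using (3) on $km$ copies. For pure states, take $S=(\rho\sigma)^{\otimes m}$. The three left sides of (3) are then $Q^m$, $0$ and $Q^{3m}$, where $Q=\operatorname{Tr}\rho\sigma$. This proves the bound for pure states.

For the commutator bound, put $Q=Q_\alpha(\rho,\sigma)$, $c=\|[\rho^\alpha,\sigma^{1-\alpha}]\|_1$ and $y=c^2/Q$. We may assume $c>0$. Use the normalized form

$$\langle X,Y\rangle=\frac{\operatorname{Tr}\rho^\alpha Y\sigma^{1-\alpha}X^\dagger}{Q}$$

and its tensor powers, and write $\|\cdot\|_\bullet$ for the resulting seminorms. Thus $\|I\|_\bullet=1$.

*One copy.* By trace-norm duality, there is a Hermitian $h$ with $\|h\|\le1$ whose weak value $v=\langle I,h\rangle$ has imaginary part $\nu=c/(2Q)$. Put $V=\|h-vI\|_\bullet^2$. Then

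$$|v|^2+V=\|h\|_\bullet^2\le1/Q .$$

In particular, $y=4Q\nu^2\le4$ and $\|h-vI\|^2\le4/Q$.

Let $\lambda=c/280$ and $u=I-i\lambda(h-vI)$. Then $\langle I,u\rangle=1$ and $u^\dagger=(1-2\lambda\nu)I+i\lambda(h-vI)$. It follows that

$$\|u\|_\bullet^2=1+\lambda^2V\le1+\frac y{280^2},$$

$$\|u\|^2\le1-2\lambda\nu+\frac{4\lambda^2}Q=1-\frac{276\,y}{280^2},$$

$$\|u^\dagger\|_\bullet^2=(1-2\lambda\nu)^2+\lambda^2V\le1-\frac{276\,y}{280^2}.$$

*A fixed number of copies.* Since $y\le4$, there is an integer $\ell$ with $1190\le\ell y\le1200$. Put $W=u^{\otimes\ell}$. Then

$$\|I-W\|_\bullet^2=\|u\|_\bullet^{2\ell}-1\le e^{1200/280^2}-1<\frac1{64}.$$

Both $\|W\|^2$ and $\|W^\dagger\|_\bullet^2$ are at most $e^{-276\cdot1190/280^2}<1/64$.

*Amplification.* Expand $I=(W+(I-W))^{\otimes k}$. Let $S$ be the sum of the terms in which more than half of the factors equal $W$. Each such term has operator norm at most $(\frac18\cdot\frac98)^{k/2}=(3/8)^k$, so $\|S\|\le(3/4)^k$. The same estimate bounds $\|S^\dagger\|_\bullet$.

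In each remaining term, at least half of the factors equal $I-W$. Hence $\|I-S\|_\bullet\le(3/4)^k$ as well. For general $m$, take $k=\lfloor m/\ell\rfloor$ and tensor $S$ with identities. We conclude that

$$\kappa_\alpha(\rho,\sigma)\ge\frac{2\log(4/3)}\ell\ge\frac y{2100}.\qquad∎$$

## Appendix D: Protocol with coherent feed-forward

Fix $0<\alpha<1$ and a block length $m$. Put $p=(m+1)^{(\dim A)^2}$. There is a faithful state $\tau$ on $A^m$ such that

$$\zeta^{\otimes m}\le p\,\tau\quad\text{for every state }\zeta\text{ on }A.\tag{D1}$$

One can take the marginal of the maximally mixed state on the symmetric subspace of $(AA')^{\otimes m}$ [20].

In this appendix, $E_i$ and $F_j$ denote the product Kraus operators of $\mathcal M^{\otimes m}$ and $\mathcal N^{\otimes m}$. For operators $o$ on $A^m$ and $s$ on $B^m$, define

$$G(o,s)_{ij}=\operatorname{Tr}oE_i^\dagger sF_j,\qquad|G|_{\rm ref}=\big\|G^{\mathcal M}(\tau)^{(\alpha-1)/2}\,G\,G^{\mathcal N}(\tau)^{-\alpha/2}\big\|_2 .$$

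We will use the following consequence of the polar decomposition. If $V$ and $W$ have linearly independent columns, then for the pair $(VV^\dagger,WW^\dagger)$,

$$\|X\|_{(\alpha)}=\big\|(V^\dagger V)^{(\alpha-1)/2}\,V^\dagger XW\,(W^\dagger W)^{-\alpha/2}\big\|_2.\tag{D2}$$

**Lemma 14.** *(i) For every operator $\omega$ on $A$,*

$$|G(\omega^{\otimes m},I)|_{\rm ref}\le\sqrt p\,(|G(\omega)|_\alpha^*)^m .$$

*(ii) Let $|\psi_\tau\rangle=(I\otimes\tau^{1/2})\sum_k|k\rangle|k\rangle$, and write $o=\tau^{1/2}O\tau^{1/2}$. Then*

$$|G(o,s)|_{\rm ref}=\|O^T\otimes s\|_{(\alpha)},$$

*where the seminorm refers to $(\mathcal M^{\otimes m}(\psi_\tau),\mathcal N^{\otimes m}(\psi_\tau))$.*

*Proof.* (i) Take an analytic function $\Gamma(z)$ on the strip with $\Gamma(\alpha)=G(\omega)$, and consider

$$z\mapsto G^{\mathcal M}(\tau)^{(z-1)/2}\,\Gamma(z)^{\otimes m}\,G^{\mathcal N}(\tau)^{-z/2}.$$

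By (D1), $G^{\mathcal M}(\tau)\ge G^{\mathcal M}(\zeta)^{\otimes m}/p$ for every state $\zeta$, and likewise for $\mathcal N$. On $\operatorname{Re}z=k\in\{0,1\}$, the Hilbert–Schmidt norm of this function is therefore at most $\sqrt p\,(|\Gamma(z)|_k^*)^m$. Apply the three-lines theorem and optimize over $\Gamma$.

(ii) Apply (D2) to the matrices with columns $E_i\psi_\tau$ and $F_j\psi_\tau$, using $\langle\psi_\tau|O^T\otimes Y|\psi_\tau\rangle=\operatorname{Tr}oY$. ∎

**Proposition 15.** *If $(\mathcal M,\mathcal N)$ satisfies the noncommutativity condition at $\alpha$, then there are adaptive strategies whose final states satisfy*

$$Q_\alpha(\rho^{(n)},\sigma^{(n)})\le e^{-n\xi_\alpha+o(n)} .$$

*Proof.* Use the data of Definition 3. Put

$$Q=Q_\alpha(\rho,\sigma),\qquad w=\|\omega\|_1\ge1,\qquad g^2=e^{\varepsilon+\xi_\alpha}w^2Q .$$

Applying (A2) to equal inputs and using (4) gives $e^{-\xi_\alpha}\le e^\varepsilon Q$. Thus $g\ge w$. By (5), we can fix $\kappa$ with $4\log g<\kappa<\kappa_\alpha(\rho,\sigma)$.

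For large $m$, take $S$ as in (3), acting on $B''^m$ and as the identity on $B'^m$. Put $\delta=e^{-\kappa m/2}$, so that $\delta\le g^{-2m}$. Introduce three input operators and three output operators:

$$(o_0,o_1,o_2)=\big(\omega^{\otimes m},\ (\omega^\dagger)^{\otimes m},\ \tau\big),\qquad(s_0,s_1,s_2)=\big(S,\ S^\dagger,\ I-S-S^\dagger\big).$$

Write $o_u=\tau^{1/2}O_u\tau^{1/2}$. We can factor $\omega=w\,\zeta_1^{1/2}U\zeta_2^{1/2}$, with states $\zeta_1,\zeta_2$ and a unitary $U$. Hence (D1) gives $\|O_u\|\le pw^m$ for each $u$.

*Step 1: the feed-forward channel.* Define a map from $B^m$ to $A^m$ by

$$\mathcal F(Y)=\sum_{u=0}^2\operatorname{Tr}[s_uY]\,o_u .$$

It preserves the trace. The Choi matrix of $\mathcal F-\frac12\mathcal R_\tau$, conjugated by $I\otimes\tau^{-1/2}$, equals

$$\tfrac12I+S^T\otimes(O_0-I)+\big[S^T\otimes(O_0-I)\big]^\dagger .$$

This is positive for large $m$, because $\delta(pw^m+1)\to0$. Thus $\mathcal F$ is a channel, and

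$$\mathcal F\ge\tfrac12\mathcal R_\tau.\tag{D3}$$

*Step 2: the strategy.* Use $J$ blocks of $m$ parallel calls. Feed $\psi_\tau$ into the first block. After each block except the last, apply a Stinespring isometry of $\mathcal F$ to its outputs. Keep the environment of this isometry, and feed $A^m$ into the next block. The final state consists of the reference, all the retained environments, and the outputs of the last block.

Let $V$ have as its columns the final vectors obtained by inserting the Kraus operators $E_{i_1},\dots,E_{i_J}$. Define $W$ in the same way from the $F_j$. Then $\rho^{(n)}=VV^\dagger$ and $\sigma^{(n)}=WW^\dagger$, with $n=Jm$. The entries of $V^\dagger W$ are

$$\operatorname{Tr}\Big[F_{j_J}\,\mathcal F\big(\cdots\mathcal F(F_{j_1}\tau E_{i_1}^\dagger)\cdots\big)\,E_{i_J}^\dagger\Big].$$

Expanding each $\mathcal F$, and setting $u_1=2$, gives

$$V^\dagger W=\sum_{u_2,\dots,u_J}G(o_{u_1},s_{u_2})\otimes\cdots\otimes G(o_{u_{J-1}},s_{u_J})\otimes G(o_{u_J},I).\tag{D4}$$

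The analogous expression for $V^\dagger V$ is multilinear in the $J-1$ intermediate maps. It is a Gram matrix whenever all these maps are completely positive. So (D3) implies

$$V^\dagger V\ge2^{-J}G^{\mathcal M}(\tau)^{\otimes J},\qquad W^\dagger W\ge2^{-J}G^{\mathcal N}(\tau)^{\otimes J}.$$

The powers $\alpha-1$ and $-\alpha$ are operator decreasing. Hence (D2) with $X=I$ yields

$$Q_\alpha(\rho^{(n)},\sigma^{(n)})\le2^J\,|V^\dagger W|_{\rm ref}^2,\tag{D5}$$

where the norm now denotes the $J$-fold Hilbert tensor power of $|\cdot|_{\rm ref}$.

*Step 3: estimating the sum.* Put $\nu=p\,e^{-m\xi_\alpha/2}$. Lemma 14(i) gives

$$|G(o_0,I)|_{\rm ref}\le\nu.\tag{D6}$$

By (4), the two states in Lemma 14(ii) are bounded above by $e^{\varepsilon m}\rho'\otimes\rho^{\otimes m}$ and $e^{\varepsilon m}\sigma'\otimes\sigma^{\otimes m}$, for some states $\rho',\sigma'$ on $RB'^m$. For every $s$ acting on $B''^m$, we therefore have

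$$|G(o_u,s)|_{\rm ref}\le e^{\varepsilon m/2}\,pw^m\,\|s\|_{(\alpha)}=\nu g^m\,\frac{\|s\|_{(\alpha)}}{Q^{m/2}},\tag{D7}$$

where $\|s\|_{(\alpha)}$ refers to $(\rho^{\otimes m},\sigma^{\otimes m})$. By (3), the last fraction is at most $2$ for $s_0$, at most $\delta$ for $I-s_0$, and at most $2\delta$ for $s_1$ and $s_2$.

Set $h_0=1$ and $h_1=h_2=g^m$. We claim that

$$|G(o_u,s_v)|_{\rm ref}\le2\nu\,\frac{h_u}{h_v},\qquad|G(o_u,I)|_{\rm ref}\le\nu h_u.\tag{D8}$$

The second bound follows from (D6) and (D7). For the first, there are three cases.

- If $u=v=0$, write $s_0=I-(I-s_0)$. Then (D6) and (D7) give $\nu(1+g^m\delta)\le2\nu$.
- If $u\ne0$ and $v=0$, then (D7) gives $2\nu g^m$.
- If $v\ne0$, then (D7) gives $2\nu g^m\delta\le2\nu g^{-m}$.

In each term of (D4), the weights in (D8) telescope. Each term thus has norm at most $g^m(2\nu)^J$, and there are $3^{J-1}$ terms. By (D5),

$$Q_\alpha(\rho^{(n)},\sigma^{(n)})\le g^{2m}\big(72\,p^2e^{-m\xi_\alpha}\big)^J .$$

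For general $n$, take $m=\lfloor\sqrt n\rfloor$ and $J=\lfloor n/m\rfloor$, and ignore the remaining uses. The right side is $e^{-n\xi_\alpha+O(\sqrt n\log n)}$. ∎

## Appendix E: Proofs of Theorem 4 and its corollaries

*Proof of Theorem 4.* Purify the initial state and apply Proposition 13 with $\psi=\varphi$. This gives "$\le$" in (6).

If the errors of type I and II have exponents at least $s$ and $r$, then $C^{\mathbb A}(s,r)\ge0$. Hence $\xi_\alpha\ge\alpha s+(1-\alpha)r$ for some $\alpha\in[0,1]$. Since $r>\xi_0$, this $\alpha$ is nonzero, which gives "$\le$" in (7).

Now let $\alpha$ be admissible, and always choose the corresponding branch. There are strategies with $Q_\alpha(\rho^{(n)},\sigma^{(n)})\le e^{-n\xi_\alpha+o(n)}$. This is immediate for replacers, and is Proposition 15 otherwise. By [2], any positive semidefinite $X,Y$ admit a projection $T$ with

$$\operatorname{Tr}X(I-T)+\operatorname{Tr}YT\le\operatorname{Tr}X^\alpha Y^{1-\alpha}.$$

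Apply this to $e^{an}\rho^{(n)}$ and $e^{bn}\sigma^{(n)}$. We obtain

$$e^{an}\alpha_n+e^{bn}\beta_n\le e^{-n[\xi_\alpha-\alpha a-(1-\alpha)b]+o(n)} .$$

This attains the expression in (6) at $\alpha$. The choice $b=r$ and $a=[\xi_\alpha-(1-\alpha)r]/\alpha$ attains the expression in (7). By continuity of $\xi_\alpha$, both lower bounds extend to the closure of the admissible orders. ∎

*Proof of Corollary 5.* (i) Fix a branch and drop the index $x$. If $\varepsilon=0$, the branch consists of replacers, so assume $\varepsilon>0$. Let $\omega$ be a minimizer in (2), and put $Q=Q_\alpha(\rho,\sigma)$. In the notation of Appendix D, write $\omega^{\otimes m}=\tau^{1/2}O\tau^{1/2}$.

By (8), the two states in Lemma 14(ii) are bounded below by $e^{-\varepsilon m}\tau^T\otimes\rho^{\otimes m}$ and $e^{-\varepsilon m}\tau^T\otimes\sigma^{\otimes m}$. The two parts of Lemma 14 therefore give

$$p\,e^{-m\xi_\alpha}\ge e^{-\varepsilon m}Q^m\,\|\tau^{(1-\alpha)/2}O\tau^{\alpha/2}\|_2^2\ge e^{-\varepsilon m}Q^m\,\|\omega\|_1^{2m}.$$

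The last step is Hölder's inequality, applied to $\omega^{\otimes m}=\tau^{\alpha/2}(\tau^{(1-\alpha)/2}O\tau^{\alpha/2})\tau^{(1-\alpha)/2}$. Letting $m\to\infty$, we find

$$\xi_\alpha+\log Q+2\log\|\omega\|_1\le\varepsilon.\tag{E1}$$

So $\xi_\alpha$ is finite, (4) holds with trivial $B'$, and the right side of (5) is at most $4\varepsilon$. Since $4\cdot10^{-4}<1/2100$, Lemma 2 gives (5).

(ii) The replacers have full Choi rank, so (8) with any $\varepsilon>0$ defines a neighbourhood of $(\mathcal R_\rho,\mathcal R_\sigma)$. On it, (E1) and (A2) give

$$|\xi_\alpha+\log Q_\alpha(\rho,\sigma)|\le\varepsilon\qquad(0\le\alpha\le1).$$

The function $-\log Q_\alpha(\rho,\sigma)$ is concave and vanishes at both endpoints, where its slopes are $D(\sigma\|\rho)$ and $-D(\rho\|\sigma)$. By the assumption on $a-b$, the maximizers in (6) therefore stay in a compact subset of $(0,1)$ for small $\varepsilon$.

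The same holds for (7). For small $\varepsilon$ we have $r>\xi_0$, and the objective is negative near $0$ and close to zero near $1$. Because $r<D(\rho\|\sigma)$, it is bounded below by a positive constant at some fixed interior order.

On a compact subset of $(0,1)$, the norm $\|[\rho^\alpha,\sigma^{1-\alpha}]\|_1$ is bounded away from zero. For small $\varepsilon$, part (i) shows that the maximizing orders are admissible. ∎

*Proof of Corollary 6.* The norms $|\cdot|_\alpha^*$ are uniformly equivalent, and the minimum in (2) is at most one. Since $I\in\operatorname{span}\{E_i^\dagger F_j\}$, the matrix $G(\omega)$ determines $\operatorname{Tr}\omega$. We can therefore choose minimizers $\omega_\alpha$ in a fixed complement of $\ker G$, and they are bounded uniformly in $\alpha$.

By Lemma 1(ii), these are also minimizers for the enlarged pair. That pair satisfies (4) with $\varepsilon=0$, $\Lambda=\mathcal M$, $\Lambda'=\mathcal N$ and the states $\rho^{\otimes k},\sigma^{\otimes k}$. By Lemmas 1 and 2, condition (5) follows from

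$$k\,\kappa_\alpha(\rho,\sigma)>2\xi_\alpha(\mathcal M,\mathcal N)+4\log\|\omega_\alpha\|_1 .$$

The right side is bounded. For pure states and large $k$, the inequality therefore holds at every order. For faithful noncommuting states, it holds on any given compact subset of $(0,1)$ once $k$ is large. In that case the maximizers of $\xi_\alpha-k\log Q_\alpha(\rho,\sigma)$ stay in such a subset, since $\xi_\alpha$ is bounded and $-\log Q_\alpha$ is continuous, positive inside the interval and zero at its endpoints. Theorem 4 applies. ∎

*Proof of Corollary 7.* Let $\Delta$ be $(1-\alpha)$ times the supremum. The chain rule (A2) gives $\Delta\le\xi_\alpha$.

Suppose $\xi_\alpha$ is finite. As in the preceding proof, append a pure state pair, of squared overlap $q>0$, such that the noncommutativity condition holds at $\alpha$. By the definition of $\Delta$ and data processing, every strategy for the enlarged pair satisfies

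$$-\log Q_\alpha(\rho^{(n)},\sigma^{(n)})\le n(\Delta-\log q).$$

Proposition 15 attains $n(\xi_\alpha-\log q)-o(n)$. Thus $\Delta\ge\xi_\alpha$.

If $\xi_\alpha=\infty$, take $\omega$ with trace one and $G(\omega)=0$. Its singular value decomposition gives unit vectors $\psi,\varphi$ on $RA$ with $\operatorname{Tr}_R|\varphi\rangle\langle\psi|=\omega/\|\omega\|_1$. These inputs are non-orthogonal, but their outputs are orthogonal. Hence $\Delta=\infty$. ∎
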